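# Taylor-Reduced Basis Method for Divergent Perturbation Series: A Sharp Convergence Threshold and a Two-Parameter Remedy for Anharmonic Oscillators

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Taylor-reduced basis method (Taylor-RBM) for ground states when the parameter is fixed, the order $n$ tends to infinity, and the perturbation series may diverge. We consider semibounded affine pencils whose lowest eigenvalue stays simple and isolated and whose Rayleigh–Schrödinger vectors exist to all orders. If the energy coefficients satisfy $|E_k|\le\rho_k^k$ with $\rho_k\ge1$ nondecreasing, the energy error is at most $C\exp(-c\sum_{k\le n}\rho_k^{-1/2})$. For every such sequence, an example attains this rate up to the constants. Hence Carleman's condition is the exact threshold among these growth conditions.

For a harmonic oscillator in any dimension, perturbed by a polynomial with positive definite leading form, the method converges if the degree is at most six. For higher degrees it converges to a wrong energy at all positive couplings outside a discrete set. Adding the oscillator frequency as a second expansion parameter restores convergence for every potential that is bounded below and is $O(e^{\varepsilon|x|^2})$ for all $\varepsilon>0$.

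## 1. Introduction

Let $\mathcal H$ be a complex Hilbert space, let $\mathfrak a_0$ and $\mathfrak v$ be Hermitian forms on a dense subspace $\mathcal X$, and fix $\bar\mu>0$. We consider the pencil $\mathfrak a_\mu:=\mathfrak a_0+\mu\mathfrak v$ with reference parameter $\mu=0$ under three standing assumptions.

**(A1)** For $0<\mu\le\bar\mu$, the form $\mathfrak a_\mu$ is closed and bounded below on $\mathcal X$. The bottom $E(\mu)$ of the spectrum of the associated operator $A(\mu)$ is a simple isolated eigenvalue. Its eigenprojector is denoted by $P(\mu)$.

**(A2)** There are a unit vector $u_0\in\mathcal X$ and $\gamma>0$ such that, with $E_0:=\mathfrak a_0[u_0]$,
$$\mathfrak a_0[\phi]\ge E_0\|\phi\|^2+\gamma\|\phi-\langle u_0,\phi\rangle u_0\|^2\qquad\text{for }\phi\in\mathcal X .$$

**(A3)** The Rayleigh–Schrödinger (RS) coefficients exist. That is, for $k\ge1$ there are vectors $u_k\in\mathcal X$ orthogonal to $u_0$ and numbers $E_k$ with
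$$\mathfrak a_0(\phi,u_k)+\mathfrak v(\phi,u_{k-1})=\sum_{j=0}^kE_j\langle\phi,u_{k-j}\rangle\qquad\text{for }\phi\in\mathcal X.\tag{1.1}$$

We do not assume that $\mathfrak v$ is bounded relative to $\mathfrak a_0$. The series $\sum E_k\mu^k$ may therefore diverge for every $\mu\neq0$, as it does for $-\frac{d^2}{dx^2}+x^2+\mu x^4$ [BW69].

The Taylor-RBM of Stamm and Zeng [SZ26] applies the Rayleigh–Ritz method in the span of the Taylor coefficients of the eigenspace. In the present setting it computes
$$E^{\rm rb}_n(\mu):=\min_{\phi\in\mathcal V_n,\ \|\phi\|=1}\mathfrak a_\mu[\phi],\qquad\mathcal V_n:=\operatorname{span}\{u_0,\dots,u_n\},$$
together with the projector $Q_n(\mu)$ onto a minimizer. The error $e_n(\mu):=E_n^{\rm rb}(\mu)-E(\mu)$ is nonnegative and nonincreasing in $n$.

The estimates in [SZ26] concern fixed $n$ and $\mu\to0$. In a computation, however, $\mu$ is given and $n$ is increased, so one needs to know whether $e_n(\mu)\to0$. For a fixed matrix the spaces $\mathcal V_n$ eventually stop growing, which hides this question. It remains relevant for matrices, since every Galerkin discretization containing $\mathcal V_n$ yields the same $u_0,\dots,u_n$ and the same Ritz value.

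Our approach can be outlined as follows. By semiboundedness alone, the ground state is holomorphic in $w=\mu^{-1/2}$ on a half-plane. Its component orthogonal to $\mathcal V_n$ is small for large $|w|$, and the Poisson integral carries this smallness to the given parameter. The argument succeeds precisely for growth rates satisfying Carleman's condition. For an oscillator, the frequency provides a second complex variable, in which the decay is always fast enough.

### 1.1. Literature review and state-of-the-art

Using RS vectors as a variational basis is an old idea in quantum chemistry, where it was compared with Padé approximation [BG70]. In nuclear physics it is a form of eigenvector continuation [F+18] and serves to resum many-body expansions [D+20]. Convergence was observed numerically for the quartic oscillator in a truncated Hermite basis [C+22]. Rigorous bounds at fixed order were obtained in [GS24] for relatively bounded analytic families, and in [SZ26] for multivariate matrix families. We know of no earlier proof of convergence or of failure for a divergent RS series.

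The closest rigorous results concern Padé approximants. For $-\frac{d^2}{dx^2}+x^2+\mu x^{2m}$, the RS series is a Stieltjes series, and the diagonal approximants converge to the eigenvalue for $m=2,3$ [LMSW69]. They fail for $m\ge4$ [GG78]. The proof of the Stieltjes property follows zeros of solutions of an ordinary differential equation; see [Sim20, Sec. 1].

Borel summation applies to polynomial oscillators in several dimensions [GGS70], but it requires an analytic continuation and gives no variational bound. An auxiliary frequency appears in order-dependent mappings and in the delta expansion [SZJ79]. Their convergence was proved for one-dimensional oscillators from analyticity in the whole cut plane [GKS96].

We borrow several classical ideas. These are the logarithmic integrals of Carleman and Krein [Akh65, Koo88], complex dilation [Sim70], and the observation of Graffi and Grecchi [GG78] that analyticity on a wide sector leads to an indeterminate moment problem. The difficulty here is that the RS vectors do not form a Krylov sequence and the RS series need not be a Stieltjes series.

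### 1.2. Contributions

- Under (A1)–(A3), we bound $e_n(\mu)$ in terms of the growth of the energy coefficients alone (Theorem 3.1). In particular, $|E_k|\le C^k(2k)!$ implies convergence on all of $(0,\bar\mu]$.
- For every nondecreasing growth sequence, we construct a pencil attaining this bound at fixed $\mu$, up to the constants (Theorem 3.4). We also show that for a Stieltjes series the Ritz value is never more accurate than the corresponding Padé approximant (Proposition 3.3).
- Under a compactness assumption, we prove that the method fails for all but finitely many $\mu\in(0,\bar\mu]$ if the series diverges and is asymptotic to a holomorphic continuation of $E$ on a sector of opening greater than $4\pi$ (Theorem 4.1).
- For oscillators in any dimension with polynomial perturbations of positive definite leading form, the threshold lies between degrees six and eight (Theorem 5.3).
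- The two-parameter Taylor-RBM in coupling and frequency converges for all potentials that are bounded below and are $O(e^{\varepsilon|x|^2})$ for every $\varepsilon>0$. For growth of degree $2m>2$, its error is $O(\exp(-n^\delta))$ for every $\delta<1/m$ (Theorem 5.4).

### 1.3. Organisation of the manuscript

Section 2 collects estimates for the RS expansion and the Rayleigh–Ritz method. Section 3 proves the convergence theorem and its optimality. Section 4 gives the criterion for failure, and Section 5 treats oscillators. Section 6 concludes.

### 1.4. General notations

Inner products and forms are linear in the second argument, and $\mathfrak a[\phi]:=\mathfrak a(\phi,\phi)$. We write $\mathcal X^\perp:=\{\phi\in\mathcal X:\phi\perp u_0\}$. The positive constants $c,C$ may change from line to line and never depend on the orders $j,k,n$. We use repeatedly that $\log\|F\|$ is subharmonic for a holomorphic Hilbert-space-valued function $F$. Holomorphic families of type (B) are understood as in [Kat76, Chap. VII].

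## 2. Selected aspects of the Rayleigh–Schrödinger expansion

In Sections 2–4 we subtract a constant so that $E_0=0$. Then $\mathfrak a_0\ge0$, $\mathfrak a_0(\cdot,u_0)=0$, and $E_k=\mathfrak v(u_0,u_{k-1})$. Set $\alpha:=1+1/\bar\mu$. By (A1), we can choose $\beta\ge1$ such that
$$\|\phi\|_{\mathcal X}^2:=\mathfrak v[\phi]+\alpha\,\mathfrak a_0[\phi]+\beta\|\phi\|^2\ \ge\ \mathfrak a_0[\phi]+\|\phi\|^2 .$$
With this norm, $\mathcal X$ is a Hilbert space on which $\mathfrak a_0$ and $\mathfrak v$ are bounded.

The first lemma is a form of Wigner's $2n+1$ rule. We use it to pass from energies to vectors.

**Lemma 2.1 (The energy coefficients control the RS vectors).** *The $E_k$ are real, and*
$$\mathfrak a_0(u_k,u_l)=-\sum_{i=1}^k\sum_{j=1}^lE_{i+j}\langle u_{k-i},u_{l-j}\rangle,\qquad\mathfrak v(u_k,u_l)=\sum_{i=0}^k\sum_{j=0}^lE_{i+j+1}\langle u_{k-i},u_{l-j}\rangle.\tag{2.1}$$
*If $\rho\ge1$ and $|E_j|\le\rho^j$ for $j\le2n+1$, then $\|u_k\|\le(C\rho)^k$ and $\|u_k\|_{\mathcal X}\le(C\rho)^{k+1}$ for $k\le n$.*

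*Proof.* Consider the formal series $\mathsf E(t):=\sum E_kt^k$ and $G:=\sum s^kt^l\langle u_k,u_l\rangle$. Define $G_0$ and $G_1$ like $G$, using $\mathfrak a_0$ and $\mathfrak v$. By (1.1) and Hermiticity,
$$G_0+tG_1=\mathsf E(t)G,\qquad G_0+sG_1=\overline{\mathsf E}(s)G,$$
where the bar conjugates the coefficients. Setting $s=t$ gives $\mathsf E=\overline{\mathsf E}$. Solving for $G_0$ and $G_1$ gives (2.1).

Put $X_k:=\sum_{j\le k}\rho^{-j}\|u_j\|$. For $1\le k\le n$, (A2) and (2.1) yield
$$\gamma^{1/2}\|u_k\|\le\mathfrak a_0[u_k]^{1/2}\le\rho^kX_{k-1}.$$
Hence $X_k\le(1+\gamma^{-1/2})^k$. Since also $|\mathfrak v[u_k]|\le\rho^{2k+1}X_k^2$, both bounds follow. ∎

For $\mu>0$, let $u(\mu)$ be the ground state with $\langle u_0,u(\mu)\rangle=1$, whenever this normalization is possible. We write
$$U_k:=\sum_{j<k}\mu^ju_j,\qquad\Lambda_k:=\sum_{j\le k}E_j\mu^j .$$

**Lemma 2.2 (Continuation to a half-plane).** *There are $R,C\ge1$, depending only on $\alpha,\beta,\gamma$ and an upper bound for $\|u_0\|_{\mathcal X}$, such that the following holds with $\mu=w^{-2}$.*

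1. *The functions $E(\mu)$ and $u(\mu)\in\mathcal X$ are defined for real $w\ge R$ and extend holomorphically to $\operatorname{Re}w\ge R$. There, $\|u(\mu)\|_{\mathcal X}\le C|w|$.*
2. *Let $k\ge1$. Suppose that $|E_j|\le b^j$ and $\|u_j\|\le b^j$ for $1\le j\le k$, and that $\|u_{k-1}\|_{\mathcal X}\le b^k$. If $\operatorname{Re}w\ge R$ and $b|\mu|\le1/4$, then*
$$\|u(\mu)-U_k\|_{\mathcal X}\le C|w|^3(2b|\mu|)^k .$$

In particular, $\sum\mu^ku_k$ is the asymptotic expansion of $u(\mu)$ in $\mathcal X$ as $\mu\downarrow0$.

*Proof.* Since $\operatorname{Re}w^{-1}=|\mu|\operatorname{Re}w$, we have
$$\operatorname{Re}\big(w\,\mathfrak a_\mu[\phi]\big)=(\operatorname{Re}w)\,\mathfrak a_{|\mu|}[\phi].\tag{2.2}$$
For $R$ large and $\phi\in\mathcal X^\perp$,
$$\mathfrak a_{|\mu|}[\phi]=(1-\alpha|\mu|)\mathfrak a_0[\phi]-\beta|\mu|\|\phi\|^2+|\mu|\|\phi\|_{\mathcal X}^2\ge\tfrac\gamma2\|\phi\|^2+|\mu|\|\phi\|^2_{\mathcal X}.\tag{2.3}$$
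Put $\|\phi\|_w^2:=\frac\gamma4\|\phi\|^2+|\mu|\|\phi\|_{\mathcal X}^2$ and take $R\ge4/\gamma$. Then
$$\operatorname{Re}\big(w\,\mathfrak a_\mu[\phi]-\eta\|\phi\|^2\big)\ge R\|\phi\|_w^2\qquad\text{for }\phi\in\mathcal X^\perp,\ |\eta|\le1.\tag{2.4}$$

By the Lax–Milgram lemma, there is a unique $\phi(w,\eta)\in\mathcal X^\perp$ with
$$w\,\mathfrak a_\mu(\chi,\phi)-\eta\langle\chi,\phi\rangle=-w^{-1}\mathfrak v(\chi,u_0)\qquad\text{for }\chi\in\mathcal X^\perp .$$
It is holomorphic in $(w,\eta)$. The right-hand side is bounded by $C\|\chi\|_w$, so $\|\phi\|_w\le C/R$.

The vector $u_0+\phi$ is an eigenvector with eigenvalue $\eta/w$ if
$$\eta=w^{-1}\mathfrak v\big(u_0,u_0+\phi(w,\eta)\big).$$
The right-hand side has modulus at most $C/R\le1/2$. By Rouché's theorem, this equation has exactly one root $\eta(w)$ in the unit disc, and the root is simple. It is therefore holomorphic in $w$. For real $w$, the eigenvalue is at most $\gamma/4$. By (2.3) and the min–max principle, it equals $E(\mu)$. This proves the first assertion.

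For the second, set $q:=b|\mu|$ and $\delta:=u(\mu)-U_k\in\mathcal X^\perp$. By (1.1), the residual $r(\chi):=\mathfrak a_\mu(\chi,U_k)-\Lambda_k\langle\chi,U_k\rangle$ equals
$$\mu^k\mathfrak v(\chi,u_{k-1})-\sum_{\substack{1\le i\le k,\ 0\le j<k\\ i+j\ge k}}E_i\,\mu^{i+j}\langle\chi,u_j\rangle .$$
Thus $|r(\chi)|\le C(2q)^k\|\chi\|_{\mathcal X}$. Moreover, $E(\mu)-\Lambda_k=\mu\,\mathfrak v(u_0,\delta)$ and $\|U_k-u_0\|\le1/3$. The eigenvalue equation gives
$$\mathfrak a_\mu[\delta]-E(\mu)\|\delta\|^2=-r(\delta)+\mu\,\mathfrak v(u_0,\delta)\langle\delta,U_k-u_0\rangle .$$
Multiplying by $w$ and using (2.4), we obtain
$$R\|\delta\|_w^2\le C|w|^2(2q)^k\|\delta\|_w+C\|\delta\|_w^2 .$$
For $R$ large, the last term can be absorbed. The claim follows from $\|\delta\|_{\mathcal X}\le|w|\|\delta\|_w$. ∎

For a closed subspace $\mathcal V\subseteq\mathcal X$, let $d(\mu,\mathcal V)$ be the distance in $\mathcal X$ from $\mathcal V$ to a ground state of unit $\mathcal H$-norm.

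**Lemma 2.3 (Rayleigh–Ritz error and propagation of smallness).**

1. *Let $\mathcal V\ni u_0$ be finite-dimensional, with lowest Ritz value $E_{\mathcal V}(\mu)$ and Ritz projector $Q(\mu)$. Uniformly in $\mathcal V$ and $0<\mu\le\bar\mu$,*
$$c\|Q(\mu)-P(\mu)\|^2\le E_{\mathcal V}(\mu)-E(\mu)\le C\,d(\mu,\mathcal V)^2 .$$
2. *Consider a self-adjoint holomorphic family of type (B) with form domain $\mathcal X$, whose lowest eigenvalue is simple and isolated on a compact interval $I$. For every nondegenerate subinterval $J$, there are $C,c>0$ such that*
$$\sup_Id(\cdot,\mathcal V)\le C\sup_Jd(\cdot,\mathcal V)^{c}\qquad\text{for all }\mathcal V .$$

*Proof.* By (2.3) and continuity, the spectral gap is bounded below on $(0,\bar\mu]$. This gives the left inequality. For the right one, let $\hat u$ be the unit ground state and $\hat u-\delta$ its best approximation in $\mathcal V$. Then
$$(\mathfrak a_\mu-E(\mu))[\hat u-\delta]=(\mathfrak a_\mu-E(\mu))[\delta]\le Cd^2 .$$
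Use this trial vector if $d\le1/2$, and use $u_0$ otherwise.

For the second assertion, cover $I$ by finitely many overlapping intervals, on each of which a nonvanishing ground state extends to a bounded holomorphic $\mathcal X$-valued function on a disc. Apply the two-constants theorem successively to the components of these functions orthogonal to $\mathcal V$. ∎

## 3. Convergence of the Taylor-RBM under Carleman's condition

We prove the error bound in Section 3.1 and its optimality in Section 3.2.

### 3.1. The error bound

**Theorem 3.1 (Global error bound).** *Assume (A1)–(A3), and let $1\le\rho_1\le\rho_2\le\cdots$ satisfy $|E_k|\le\rho_k^k$ for $k\ge1$. Put*
$$S_n(\mu):=\sum_{k=1}^n\min\{1,(\mu\rho_k)^{-1/2}\}.$$
*There are $C,c>0$ such that, for all $n\ge0$ and $0<\mu\le\bar\mu$,*
$$e_n(\mu)+\|Q_n(\mu)-P(\mu)\|^2\le Ce^{-cS_n(\mu)} .$$
*In particular, the Taylor-RBM converges uniformly on $(0,\bar\mu]$ under Carleman's condition $\sum_k\rho_k^{-1/2}=\infty$.*

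Beyond the standing assumptions, only the size of the numbers $E_k$ enters. No sign pattern and no hypothesis on complex singularities is needed.

*Proof.* We may assume $n\ge2$. By Lemma 2.1, the hypotheses of Lemma 2.2(2) hold for each $k$ with $b=b_k:=C\rho_{2k+1}$.

Let $\Pi_n^\perp$ be the $\mathcal X$-orthogonal projector onto the complement of $\mathcal V_n$. For a sufficiently large constant $C_1$, the function
$$F(w):=\frac{\Pi_n^\perp u(w^{-2})}{C_1w^3}$$
satisfies $\|F\|_{\mathcal X}\le1$ on $\operatorname{Re}w\ge R$. Since $\Pi_n^\perp U_k=0$ for $k\le n$, it also satisfies $\|F(w)\|_{\mathcal X}\le2^{-k}$ whenever $k\le n$ and $|w|\ge2b_k^{1/2}$. As $b_k$ is nondecreasing,
$$\log\|F(R+iy)\|_{\mathcal X}\le-\log2\cdot\#\{1\le k\le n:|y|\ge2b_k^{1/2}\}.$$

For real $w\ge2R$, the Poisson inequality yields
$$\log\|F(w)\|_{\mathcal X}\le-\frac{2\log2}{\pi}\sum_{k=1}^n\arctan\frac{w-R}{2b_k^{1/2}}\le-c\sum_{k=1}^n\min\{1,(\mu\rho_{2k+1})^{-1/2}\}.$$
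By monotonicity, the last sum is at least $(S_n(\mu)-2)/2$. Therefore
$$d(\mu,\mathcal V_n)\le C\mu^{-3/2}e^{-cS_n(\mu)}\qquad\text{for }\mu\le\mu_1:=(2R)^{-2}.$$
Lemma 2.2 with $k=3$ also gives $d(\mu,\mathcal V_n)\le C\mu^{3/2}$ in this range. The geometric mean of the two bounds is $Ce^{-cS_n(\mu)/2}$.

Since $S_n$ is nonincreasing in $\mu$, Lemma 2.3(2) with $J=[\mu_1/2,\mu_1]$ extends this estimate to $[\mu_1,\bar\mu]$, with a smaller $c$. Lemma 2.3(1) completes the proof. ∎

**Remark 3.2 (Clusters).** Suppose instead that the $M$ lowest eigenvalues are separated from the remaining spectrum on $[0,\bar\mu]$. Suppose also that the recursion of [SZ26] gives a formal solution of $A(\mu)U(\mu)=U(\mu)B(\mu)$ with $U(0)^*U(\mu)=I_M$ and columns in $\mathcal X$.

The wedge product of the columns solves (1.1) for the induced pencil on $\bigwedge^M\mathcal H$, with energy series $\operatorname{tr}B(\mu)$. Its coefficients up to order $n$ lie in the $M$-th exterior power of the Taylor-RB space of the cluster. By Ky Fan's principle, Theorem 3.1 then bounds the error of the Ritz-value sum in terms of the coefficients of $\operatorname{tr}B(\mu)$.

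### 3.2. Comparison with Padé approximation and optimality

**Proposition 3.3 (Padé lower bound).** *Let $n\ge1$, and let $\sigma$ be a positive measure on $[0,\infty)$ with $E_{k+2}=(-1)^{k+1}\int t^k\,d\sigma$ for $0\le k\le2n-1$. Then*
$$E_n^{\rm rb}(\mu)\ge\mu E_1-\mu^2\int\frac{d\sigma(t)}{1+\mu t}.$$

For a Stieltjes series, we may take $\sigma$ to be the $n$-point Gauss rule. The right-hand side is then the $[n+1/n]$ Padé approximant. By [LMSW69], this applies to all one-dimensional $x^{2m}$ oscillators.

*Proof.* For $\phi=\sum_{k\le n}c_ku_k$, set $\Phi(t):=\sum_{k\le n}c_k\sum_{i=1}^k(-t)^{i-1}u_{k-i}$. Inserting the moments into (2.1) gives
$$\mathfrak a_\mu[\phi]=\mu E_1\|\phi\|^2+\int\Big((1+\mu t)\|\Phi(t)\|^2-2\mu\operatorname{Re}\langle\phi,\Phi(t)\rangle\Big)d\sigma(t).$$
The integrand is at least $-\mu^2\|\phi\|^2/(1+\mu t)$. ∎

**Theorem 3.4 (Optimality).** *For every sequence $1\le\rho_1\le\rho_2\le\cdots$, there is a pencil satisfying (A1)–(A3) for every $\bar\mu$, with spectral gap at least $1$ and $|E_k|\le\rho_k^k$, such that*
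$$e_n(\mu)\ge\rho_1^{-1/2}\mu^{3/2}\exp\Big(-12\sum_{k=1}^n(\mu\rho_k)^{-1/2}\Big)\qquad\text{for all }n\ge1,\ \mu>0 .$$

Thus a growth class guarantees convergence if and only if it satisfies Carleman's condition.

*Proof.* Put $x_k:=2(\mu\rho_k)^{-1/2}$ and $c_k:=(\rho_k\rho_{k+1})^{1/2}/4$. Consider the continued fractions
$$f_N(\mu):=\cfrac{x_1}{x_1+\cfrac1{x_2+\cdots+\cfrac1{x_N}}}=\cfrac1{1+\cfrac{c_1\mu}{1+\cdots+\cfrac{c_{N-2}\mu}{1+c_{N-1}\mu}}} .$$
We use two facts from Stieltjes' theory [Wal48].

- Each $f_N$ equals $\int(1+\mu t)^{-1}d\sigma_N$ for a probability measure $\sigma_N$ on $[0,\infty)$, whose moments $m_k$ of order $k<N$ do not depend on $N$.
- Along odd $N$, the $f_N$ converge to $f=\int(1+\mu t)^{-1}d\sigma$ for a positive measure $\sigma$ with all the moments $m_k$.

Each $m_k$ is a sum over at most $4^k$ Dyck paths of products of $k$ factors from $\{c_1,\dots,c_k\}$ [Fla80]. Hence $m_k\le\rho_{k+1}^k$.

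We realize $f$ by a van Hove Hamiltonian [Der03]. On the symmetric Fock space over $L^2(\sigma)$, let $\mathcal X$ be the form domain of $d\Gamma(1+t)$. Let $\mathfrak a_0$ be the form of the number operator and $\mathfrak v$ the form of $d\Gamma(t)+a(1)+a^*(1)$.

A Weyl operator transforms $A(\mu)$ into $d\Gamma(1+\mu t)-\mu^2f(\mu)$. Thus the gap is at least $1$ and $E(\mu)=-\mu^2f(\mu)$. The ground state is the coherent vector generated by $-\mu/(1+\mu t)$. Its Taylor coefficients have finitely many particles and polynomial wave functions, so (A3) holds. Moreover, $E_1=0$ and $E_{k+2}=(-1)^{k+1}m_k$. Proposition 3.3 with $\sigma_{2n}$ gives
$$e_n(\mu)\ge\mu^2(f-f_{2n}).$$

Let $B_{-1}=0$, $B_0=1$ and $B_k=x_kB_{k-1}+B_{k-2}$, so that $B_k\le\prod_{j\le k}(1+x_j)$. For odd $N>2n$, define the tails $T_N=x_N$ and $T_k=x_k+1/T_{k+1}$.

We claim that $T_k\le1+x_k$ for odd $k$. This holds for $k=N$. If it holds for $k+2$, then $T_{k+1}\ge x_{k+2}+(1+x_{k+2})^{-1}\ge1$, and the claim follows for $k$. Consequently,
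$$f_N-f_{2n}=\frac{x_1}{B_{2n}(B_{2n}T_{2n+1}+B_{2n-1})}\ge\frac{x_1}{B_{2n}(B_{2n}+B_{2n+1})}\ge\frac{x_1}2\exp\Big(-2\sum_{k\le2n+1}x_k\Big).$$
Finally, let $N\to\infty$ and use $\sum_{k\le2n+1}x_k\le3\sum_{k\le n}x_k$. ∎

## 4. Convergence to a wrong limit

Theorem 3.4 concerns the worst case in a growth class. We now give a criterion for the failure of an individual pencil, which does not require a Stieltjes series. Sectors are taken on the Riemann surface of the logarithm.

**Theorem 4.1 (Failure on wide sectors).** *Assume (A1)–(A3) and the following.*

1. *The set $\{\phi\in\mathcal X:\mathfrak a_0[\phi]+\|\phi\|^2\le1\}$ is precompact in $\mathcal H$.*
2. *For some $r>0$ and $\Theta>2\pi$, the function $E$ extends holomorphically to $\{0<|\mu|<r,\ |\arg\mu|<\Theta\}$, where $\sum E_k\mu^k$ is uniformly asymptotic to it.*
3. *This series has radius of convergence zero.*

*Then, for all but finitely many $\mu\in(0,\bar\mu]$,*
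$$\lim_{n\to\infty}e_n(\mu)>0\qquad\text{and}\qquad\liminf_{n\to\infty}\|Q_n(\mu)-P(\mu)\|>0 .$$

We need an elementary fact from function theory.

**Lemma 4.2 (Logarithmic integral along an interior ray).** *If $g\not\equiv0$ is bounded and holomorphic on $\operatorname{Re}\zeta>0$ and $p>2$, then $\int_1^\infty\big|\log|g(\zeta)|\big|\,\zeta^{-p}d\zeta<\infty$.*

*Proof.* We may assume $|g|\le1$. Factoring out the zeros $a$, we write $-\log|g|=h+\sum_aG_a$. Here $h\ge0$ is harmonic, the numbers $\beta_a:=\operatorname{Re}a/(1+|a|^2)$ are summable, and for real $\zeta\ge1$,
$$G_a(\zeta)=\tfrac12\log\Big(1+\frac{4\zeta\operatorname{Re}a}{|\zeta-a|^2}\Big).$$
Harnack's inequality gives $h(\zeta)\le\zeta h(1)$.

We have $|\zeta-a|^2\ge c(1+|a|^2)$, and hence $G_a(\zeta)\le C\beta_a\zeta$, unless $|a|>1/2$, $|\arg a|<\pi/4$ and $|a|/2\le\zeta\le2|a|$. In that case, the integral of $G_a$ over this interval is $O(|a|)$, so its contribution is $O(1/|a|)=O(\beta_a)$. Summing over $a$ proves the claim. ∎

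*Proof of Theorem 4.1.* **Step 1: An integral representation of the energy.** After decreasing $r$, the jump
$$\Delta(x):=\frac{E(xe^{i\pi})-E(xe^{-i\pi})}{2i}$$
is bounded and holomorphic for $0<|x|<r$ and $|\arg x|<\vartheta:=\Theta-\pi$. It is not identically zero. Otherwise $E$ would have a removable singularity at $0$, and the series would converge.

Apply Lemma 4.2 in the variable $\zeta=x^{-\pi/(2\vartheta)}-\zeta_0$, with $\zeta_0$ large and $p=1+\vartheta/\pi>2$. It shows that $x^{-1/2}\log|\Delta(x)|$ is integrable near $x=0$. For $x>0$, we have $\Delta(x)=\operatorname{Im}E(xe^{i\pi})$, and this decays faster than every power as $x\downarrow0$.

Next we show that $\Delta(x)\ge0$. For small $\mu$ with $|\arg\mu|<\pi$, the form $\mathfrak a_\mu-E(\mu)$ defines a holomorphic family of operators $\mathcal X\to\mathcal X^*$. By (2.2) and compactness, they are Fredholm of index zero. They have a kernel for $\mu>0$, and hence everywhere by the analytic Fredholm theorem. For a unit vector $\phi$ in the kernel and $\operatorname{Im}\mu>0$,
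$$\operatorname{Im}\big(E(\mu)/\mu\big)=\mathfrak a_0[\phi]\operatorname{Im}(1/\mu)\le0 .$$
Letting $\arg\mu\uparrow\pi$ gives $\Delta\ge0$.

Fix a large $T$ and put $f_t(\mu):=\mu/(1+t\mu)$. Apply Cauchy's formula to $E(\mu)/\mu-E_1$, viewed as a function of $-1/\mu$ on $\{|t|>T\}\setminus[T,\infty)$. We obtain
$$\frac{E(\mu)}\mu=E_1-\int f_t(\mu)\,d\nu(t)\qquad\text{for }0<\mu<1/T .\tag{4.1}$$
Here $\nu$ is the sum of a finite complex measure on the circle $|t|=T$ and the measure $\varrho(t)\,dt$ on $[T,\infty)$, where $\varrho(t):=t\Delta(1/t)/\pi\ge0$. The density $\varrho$ is real-analytic, has finite moments of all orders, and satisfies
$$\int_T^\infty t^{-3/2}\log\varrho(t)\,dt>-\infty.\tag{4.2}$$

**Step 2: An identity for the energy norm.** For small $\lambda,\mu>0$, the two eigenvalue equations give
$$(\lambda-\mu)\,\mathfrak a_0(u(\lambda),u(\mu))=\big(\lambda E(\mu)-\mu E(\lambda)\big)\langle u(\lambda),u(\mu)\rangle .$$
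By (4.1), and by continuity when $\lambda=\mu$,
$$\mathfrak a_0(u(\lambda),u(\mu))=\int f_t(\lambda)f_t(\mu)\,d\nu(t)\ \langle u(\lambda),u(\mu)\rangle.\tag{4.3}$$

Let $\mathcal V_\infty$ be the closure of $\bigcup_n\mathcal V_n$ in $\mathcal X$. Suppose, for a contradiction, that $u(\mu_i)\in\mathcal V_\infty$ for distinct positive $\mu_i\to0$. Passing to a subsequence, we may assume $\mu_i<1/(4T)$ and $\sum\mu_i^{1/2}<\infty$.

Let $\mathcal L$ be the linear span of the evaluations $\delta_i$ at $\mu_i$ and of the functionals that extract the coefficients of an asymptotic expansion at $\mu=0$. For $\ell\in\mathcal L$, put
$$\Phi_\ell(t):=\ell(f_tu).$$
This is a vector-valued rational function whose finite poles are simple and lie among the points $-1/\mu_i$.

We apply $\ell$ in both variables of (4.3), with conjugated coefficients in $\lambda$. This is allowed by Lemma 2.2 and the finiteness of the moments of $|\nu|$. The result is
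$$\mathfrak a_0[\ell(u)]=\int\langle\Phi_\ell(\bar t),\Phi_\ell(t)\rangle\,d\nu(t).$$
Define the seminorms
$$N(\ell)^2:=\int_T^\infty\|\Phi_\ell(t)\|^2\varrho(t)\,dt,\qquad N_0(\ell):=\max_{|t|=T}\|\Phi_\ell(t)\| .$$
Then
$$\big|\mathfrak a_0[\ell(u)]-N(\ell)^2\big|\le CN_0(\ell)^2 .\tag{4.4}$$

**Step 3: Bounded evaluations.** Let $c_i(\ell)$ denote the coefficient of $\delta_i$ in $\ell$. We claim that
$$\max_{|t|\le3T}\|\Phi_\ell(t)\|\le CN(\ell)\qquad\text{and}\qquad|c_i(\ell)|\le C_iN(\ell).\tag{4.5}$$

Write $t=4T+\zeta^2$ with $\operatorname{Im}\zeta>0$. The possible poles lie at $\zeta_i=i(4T+1/\mu_i)^{1/2}$ and satisfy the Blaschke condition. Let $B$ be their Blaschke product. Then $G(\zeta):=B(\zeta)\Phi_\ell(4T+\zeta^2)$ is holomorphic on the closed upper half-plane and grows at most polynomially.

Let $K_\zeta$ be the Poisson kernel and $\varpi(x):=|x|\varrho(4T+x^2)$. The Poisson and Jensen inequalities give
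$$\log\|G(\zeta)\|^2\le\log\int_{\mathbb R}\|G\|^2\varpi K_\zeta\,dx-\int_{\mathbb R}K_\zeta\log\varpi\,dx .$$
The last integral is locally bounded in $\zeta$ by (4.2), and $\int\|G\|^2\varpi\,dx\le N(\ell)^2$. Hence $\|G(\zeta)\|\le CN(\ell)$, locally uniformly in $\zeta$.

The first estimate in (4.5) follows because $B$ has no zero corresponding to $|t|\le3T$. The second follows because $G(\zeta_i)$ is a fixed nonzero multiple of $c_i(\ell)u(\mu_i)$.

**Step 4: Compactness.** For $|\tau|\le2T$, the functional $\ell_\tau:=\ell(f_\tau\,\cdot\,)$ belongs to $\mathcal L$. Since $f_tf_\tau=(f_\tau-f_t)/(t-\tau)$,
$$\ell_\tau(u)=\Phi_\ell(\tau),\qquad\Phi_{\ell_\tau}(t)=\frac{\Phi_\ell(\tau)-\Phi_\ell(t)}{t-\tau}.$$
Using (4.5), and the maximum principle on $|t|\le3T$, we get $N(\ell_\tau)+N_0(\ell_\tau)\le CN(\ell)$. Then (4.4) yields
$$\mathfrak a_0[\Phi_\ell(\tau)]\le CN(\ell)^2 .$$
Thus, for $N(\ell)\le1$, the functions $\Phi_\ell$ on $|t|\le2T$ take values in a fixed precompact subset of $\mathcal H$. They are equicontinuous by Cauchy's estimates. By the Arzelà–Ascoli theorem, $N_0$ is a compact seminorm with respect to $N$.

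**Step 5: Conclusion.** Let $\mathcal Y$ be the completion of $\mathcal L/\ker N$ with respect to $N$. Let $\mathcal K$ be the completion of $\mathcal X/\mathbb Cu_0$ with respect to $\mathfrak a_0$. By (4.4) and (4.5), the map $\ell\mapsto\ell(u)$ extends to a bounded operator $J:\mathcal Y\to\mathcal K$ with
$$N(\ell)^2\le\|J\ell\|^2+CN_0(\ell)^2 .$$
Since $N_0$ is compact, this inequality implies that $J$ has a finite-dimensional kernel and maps closed subspaces onto closed subspaces (Peetre's lemma).

Let $\mathcal Y_0\subseteq\mathcal Y$ be the closed span of the coefficient functionals. Since $u(\mu_i)\in\mathcal V_\infty$, we have $J\delta_i\in\overline{J\mathcal Y_0}=J\mathcal Y_0$. Choose $\ell_i\in\mathcal Y_0$ with $\delta_i-\ell_i\in\ker J$. The continuous functionals $c_j$ vanish on $\mathcal Y_0$, so $c_j(\delta_i-\ell_i)$ equals $1$ for $i=j$ and $0$ otherwise. Hence $\ker J$ is infinite-dimensional, a contradiction.

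Therefore $u(\mu)\notin\mathcal V_\infty$ for all small $\mu>0$. By analyticity, the ground state belongs to $\mathcal V_\infty$ for only finitely many $\mu\in(0,\bar\mu]$.

For any other $\mu$, the normalized Ritz vectors are bounded in $\mathcal X$. All their limit points in $\mathcal H$ therefore lie in the weakly closed space $\mathcal V_\infty$, and none is a ground state. This proves the assertion on the projectors. The assertion on $e_n$ follows from Lemma 2.3(1). ∎

## 5. Anharmonic oscillators in arbitrary dimension

We now consider
$$A(\mu,\omega):=-\Delta+\omega^2|\Omega x|^2+\mu V(x)\qquad\text{on }L^2(\mathbb R^D),$$
where $\Omega$ is diagonal and positive definite. Throughout this section, $V$ is real and measurable, and
$$\inf V>-\infty,\qquad\sup_x|V(x)|e^{-\varepsilon|x|^2}<\infty\quad\text{for every }\varepsilon>0.\tag{5.1}$$
Adding a constant, we assume $V\ge0$.

Let $\mathcal X_0$ be the form domain of the harmonic oscillator and $\mathcal X:=\{\phi\in\mathcal X_0:V^{1/2}\phi\in L^2\}$. For $\mu,\omega>0$, the operator has compact resolvent and a simple ground state [RS78, Sec. XIII.12]. The target problem is $A(\mu):=A(\mu,1)$. It satisfies (A1) and (A2) for every $\bar\mu$, with $E_0=\lambda_0:=\operatorname{tr}\Omega$ and $\gamma=2\min_i\Omega_{ii}$.

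Section 5.1 provides two estimates for complex frequencies. Sections 5.2 and 5.3 treat the methods with one and two parameters.

### 5.1. Useful properties of the complex harmonic oscillator

For $|\varphi|<\pi/2$, put
$$B_\varphi:=-e^{-i\varphi}\Delta+e^{i\varphi}|\Omega y|^2,\qquad\kappa:=\cos\varphi .$$
Its eigenfunctions are the Hermite functions $h_{\mathbf j}(e^{i\varphi/2}y)$, where $h_{\mathbf j}$ are the normalized eigenfunctions of $B_0$. They are complete, and the eigenvalues do not depend on $\varphi$ [Dav99]. Let $P_\varphi$ be the Riesz projector at $\lambda_0$.

**Lemma 5.1 (Quantitative stability).** *There are $c,C>0$ and $p\ge1$, depending only on $\Omega$, with the following property. Let $W$ be locally bounded, and let $W+1$ take values in a closed sector around the positive axis with half-angle less than $\pi/2$. Suppose that $|W|\le\eta$ on $|y|\le1/\eta$, where $0<\eta\le c\kappa^p$.*

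*Then the spectrum of the form sum $B_\varphi+W$ in $|z-\lambda_0|\le\gamma/2$ consists of one algebraically simple eigenvalue in the interior. Its Riesz projector $P$ satisfies $\|P-P_\varphi\|\le C\eta\kappa^{-p}$.*

*Proof.* In one dimension, Mehler's formula gives
$$\sum_js^j\|h_j(e^{i\varphi/2}\,\cdot\,)\|^2=\big(\kappa(1+s^2)-2s\big)^{-1/2}$$
for $0\le s\le\kappa/4$. Hence the rank-one projector associated with $\mathbf j\in\mathbb N_0^D$ has norm at most $(4/\kappa)^{|\mathbf j|+D/2}$.

For $t\ge t_0:=\gamma^{-1}\log(8/\kappa)$, the eigenfunction expansion therefore gives
$$\|e^{-tB_\varphi}(I-P_\varphi)\|\le C\kappa^{-D/2}e^{-\lambda_0t-\gamma(t-t_0)} .$$
For $t\le t_0$, we use that the semigroup is contractive. Taking Laplace transforms, we find an exponent $p_1$ with
$$\|(B_\varphi-z)^{-1}\|\le C\kappa^{-p_1}\qquad\text{for }|z-\lambda_0|=\gamma/2.\tag{5.2}$$

Let $\mathcal R_0:=(B_\varphi+2)^{-1}$ and $\mathcal R:=(B_\varphi+W+2)^{-1}$. By coercivity, both map $\mathcal X_0^*$ to $\mathcal X_0$ with norm at most $C/\kappa$. Let $\chi(y)=\chi_0(\eta y)$, where $\chi_0$ is a smooth cutoff supported in the unit ball and equal to $1$ near the origin. For $f\in L^2$ and $v:=\mathcal R_0f$,
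$$(B_\varphi+W+2)(\chi v)-f=(\chi-1)f+[B_\varphi,\chi]v+W\chi v .$$
Each term on the right has $\mathcal X_0^*$-norm at most $C\eta\kappa^{-1}\|f\|$. Also $\|(1-\chi)v\|\le C\eta\kappa^{-1}\|f\|$. Thus $\|\mathcal R-\mathcal R_0\|\le C\eta\kappa^{-2}$ on $L^2$.

By (5.2), the inverse of $I-(z+2)\mathcal R_0$ has norm at most $C\kappa^{-p_1}$ on the circle. Set $p:=2+2p_1$. A Neumann series shows that the circle lies in the resolvent set of $B_\varphi+W$, and that the two resolvents differ there by at most $C\eta\kappa^{-p}$. Integration over the circle proves the projector bound. For small $c$, the two projectors have the same rank. ∎

For $\operatorname{Re}\omega>0$ and $\varphi=\arg\omega$, the unitary dilation $y=|\omega|^{1/2}x$ transforms $\omega^{-1}A(\mu,\omega)$ into
$$B_\varphi+\frac\mu\omega V_\omega,\qquad V_\omega(y):=V(|\omega|^{-1/2}y).\tag{5.3}$$
Let $u_0(\omega)$ be the Gaussian $\omega^{D/4}e^{-\omega x\cdot\Omega x/2}$, multiplied by the constant that makes $\int u_0(\omega)^2=1$. Let $u_j(\omega)$ be the RS vectors of $A(\mu,\omega)$ with respect to $\mu$, normalized by $\int u_0(\omega)u_j(\omega)=0$ for $j\ge1$. After the dilation, $u_j(\omega)$ becomes $\omega^{-j}\tilde u_j$, where $\tilde u_j$ and $\tilde E_j$ are the RS coefficients of $B_\varphi+gV_\omega$ with respect to $g$.

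**Lemma 5.2 (Growth of the RS coefficients).** *Let $0<\vartheta<\pi/2$. There are $\theta,C>0$ such that, for $|\arg\omega|\le\vartheta$ and $|\omega|\ge1/2$, the RS coefficients exist and satisfy*
$$\|\tilde u_j\|_{\mathcal X_0}+\|V_\omega^{1/2}\tilde u_j\|+|\tilde E_j|\le C\big(Cb(|\omega|,k)\big)^j\qquad\text{for }0\le j\le k,\ k\ge1,$$
*where*
$$b(s,k):=1+\sup_x\frac{V(x)}{1+s|x|^2}\,e^{-\theta s|x|^2/k}.$$
*The vectors $u_j(\omega)\in\mathcal X$ depend holomorphically on $\omega$.*

The function $b$ is nonincreasing in $s$. If $V\le C(1+|x|)^{2m}$ with $m\ge1$, then
$$b(s,k)\le C\big(1+s^{-1}(k/s)^{m-1}\big).\tag{5.4}$$

*Proof.* We use the argument of Combes and Thomas [CT73]. The form of $e^{z|y|^2}B_\varphi e^{-z|y|^2}$ is polynomial in $z$ and differs from that of $B_\varphi$ by $O(|z|)$ on $\mathcal X_0$. Take $\theta$ small. For $|z|\le2\theta$, the reduced resolvent at the eigenvalue near $\lambda_0$ is then holomorphic in $z$ and bounded from $\mathcal X_0^*$ to $\mathcal X_0$, uniformly in $|\varphi|\le\vartheta$.

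For imaginary $z$, this reduced resolvent equals $e^{z|y|^2}S_\varphi e^{-z|y|^2}$, where $S_\varphi$ is the reduced resolvent of $B_\varphi$. Testing with compactly supported functions extends the equality to real $z$.

Put $z_j:=\theta(2-j/k)$ and $x_j:=\|e^{z_j|y|^2}\tilde u_j\|_{\mathcal X_0}$, and abbreviate $b:=b(|\omega|,k)$. For small $\theta$, we have $x_0\le C$. The RS recursion reads
$$\tilde E_j=\int\tilde u_0V_\omega\tilde u_{j-1},\qquad\tilde u_j=S_\varphi\Big(-V_\omega\tilde u_{j-1}+\sum_{i=1}^{j-1}\tilde E_i\tilde u_{j-i}\Big).$$
Multiplication by $(1+|y|^2)^{1/2}$ is bounded from $\mathcal X_0$ to $L^2$ and from $L^2$ to $\mathcal X_0^*$. Since $z_{j-1}-z_j=\theta/k$, it follows that
$$\|e^{z_j|y|^2}V_\omega\tilde u_{j-1}\|_{\mathcal X_0^*}+|\tilde E_j|\le Cb\,x_{j-1}.$$
After replacing $x_0$ by $\max\{1,x_0\}$, we obtain
$$x_j\le Cb\sum_{i=1}^jx_{i-1}x_{j-i}.$$
Comparison with the Catalan numbers yields $x_j\le C(Cb)^j$. The stated bound follows because $z_j\ge\theta$ and $V_\omega\le Ce^{\theta|y|^2}$.

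For holomorphy near a given $\omega_0$, keep the dilation fixed at $|\omega_0|^{1/2}$. The Gaussian and the weighted reduced resolvents then depend holomorphically on $\omega$, and hence so does every step of the recursion. ∎

In particular, (A3) holds for all potentials satisfying (5.1).

### 5.2. The threshold for one parameter

**Theorem 5.3 (Degree six is the threshold).** *Let $D\ge1$.*

1. *Suppose that $V$ is bounded below and $V\le C(1+|x|)^{2m}$ with $1\le m\le3$. For every $\bar\mu>0$, uniformly in $0<\mu\le\bar\mu$ and $n\ge1$,*
$$e_n(\mu)+\|Q_n(\mu)-P(\mu)\|^2\le\begin{cases}C\exp(-cn^{(3-m)/2})&\text{if }m<3,\\ Cn^{-c}&\text{if }m=3.\end{cases}$$
2. *Suppose that $V$ is a polynomial of degree $2m\ge8$ whose leading form $V_{2m}$ is positive on $\mathbb R^D\setminus\{0\}$. Then $\lim_ne_n(\mu)>0$ and $\liminf_n\|Q_n(\mu)-P(\mu)\|>0$ for all $\mu>0$, with at most finitely many exceptions in each bounded interval.*

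In the second case, the Ritz values still decrease to a limit, but this limit is not the ground-state energy.

*Proof.* By Lemma 5.2 and (5.4), we may take $\rho_k=Ck^{m-1}$ in Theorem 3.1. This proves the first assertion. For the second, we verify the hypotheses of Theorem 4.1. The compactness hypothesis is standard.

*Continuation.* Let $|\arg\mu|<\Theta:=9\pi/4$ and $\varphi:=-\arg\mu/(m+1)$, so that $|\varphi|\le9\pi/20$. The complex dilation $x\mapsto e^{i\varphi/2}x$ turns $A(\mu)$ into $B_\varphi+W$, where
$$W=\mu V(e^{i\varphi/2}x)=|\mu|e^{-i\varphi}\big(V_{2m}(x)+O(1+|x|^{2m-1})\big).$$
For small $|\mu|$, Lemma 5.1 applies with $\eta=C|\mu|^{1/(2m+1)}$. It gives a simple eigenvalue near $\lambda_0$, which equals $E(\mu)$ for $\mu>0$.

Locally, $B_\varphi+\mu V(e^{i\varphi/2}\,\cdot\,)$ is a holomorphic family of type (B) in the independent complex variables $\mu$ and $\varphi$. Changing $\operatorname{Im}\varphi$ is a unitary dilation, so the eigenvalue does not depend on $\varphi$. It is therefore a holomorphic continuation of $E$ to the sector.

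Each $u_k$ is a polynomial $p_k$ times $u_0$. Hence $U:=U_k(e^{i\varphi/2}\,\cdot\,)$ satisfies $\|(B_\varphi+W-\Lambda_k)U\|=O(|\mu|^k)$, uniformly on the sector. Apply the Riesz projector $P$ of Lemma 5.1. Since $\|P\|\le C$ and $\|PU\|\ge c$ for small $|\mu|$, we obtain $E(\mu)-\Lambda_k=O(|\mu|^k)$.

*Divergence.* Let $\mathcal D:=2\Omega x\cdot\nabla$. Then $(A(0)-\lambda_0)(pu_0)=(\mathcal Dp-\Delta p)u_0$. Thus $p_k$ has degree at most $N:=2mk$, and its homogeneous part $q_k$ of that degree satisfies $\mathcal Dq_k=-V_{2m}q_{k-1}$. Since $\mathcal D$ is a derivation,
$$q_k=\frac{(-G)^k}{k!},\qquad G:=\mathcal D^{-1}V_{2m}\neq0 .$$
Choose $\xi\in\mathbb R^D$ with $G(\xi)\ne0$. The annihilation operator $a:=\xi\cdot(\nabla+\Omega x)$ satisfies $a(pu_0)=(\xi\cdot\nabla p)u_0$. Therefore
$$\langle(a^*)^Nu_0,u_k\rangle=N!\,q_k(\xi),\qquad\|(a^*)^Nu_0\|^2=N!\,(2\xi\cdot\Omega\xi)^N .$$
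It follows that $\|u_k\|\ge c^k\sqrt{(2mk)!}/k!$, which grows faster than any geometric sequence. By Lemma 2.1, the energy series has radius of convergence zero. ∎

### 5.3. Convergence with two parameters

We now expand in both $\mu$ and $\omega$ at the reference point $(0,1)$. The corresponding Taylor-RB space is
$$\mathcal W_n:=\operatorname{span}\big\{\partial_\omega^iu_j(\omega)\big|_{\omega=1}:i+j\le n\big\},\qquad\dim\mathcal W_n\le\binom{n+2}2 .$$
This span does not depend on the normalization of the eigenvector, and it is unchanged if $\omega^2$ is used as the second parameter. It is therefore the space generated by the multivariate recursion of [SZ26] for a family that is affine in $(\mu,\omega^2)$. The frequency serves only to build the space. The Rayleigh–Ritz method is applied to the original operator $A(\mu,1)$.

**Theorem 5.4 (A second parameter removes the threshold).** *Let $D\ge1$, let $V$ satisfy (5.1), and fix $\mu>0$. Then the lowest Ritz value and the Ritz projector of $A(\mu,1)$ in $\mathcal W_n$ converge to $E(\mu)$ and $P(\mu)$ as $n\to\infty$.*

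*If moreover $V\le C(1+|x|)^{2m}$ with $m>1$, both errors are $O(\exp(-n^\delta))$ for every $\delta<1/m$.*

The potential need not be smooth, and Carleman's condition is not required. Neither the bound on $\dim\mathcal W_n$ nor the exponent $\delta$ depends on $D$.

*Proof.* Let $d_n(\omega)$ be the distance in $\mathcal X$ from $\mathcal W_n$ to the unit ground state of $A(\mu,\omega)$. By Lemma 2.3(1), it suffices to estimate $d_n(1)$. Let $\Pi_n^\perp$ be the $\mathcal X$-orthogonal projector onto the complement of $\mathcal W_n$. Constants may depend on $\mu$.

**Step 1: A holomorphic eigenvector.** For large $|\omega|$, the potential $W=\mu V_\omega/\omega$ in (5.3) satisfies $|W|\le\eta:=|\omega|^{-1/2}$ on $|y|\le1/\eta$. It also satisfies the sector condition of Lemma 5.1, because $V\ge0$.

With $p$ from that lemma, put $\varepsilon:=1/(4p)$ and
$$\omega(\zeta):=\zeta+\zeta^{1-\varepsilon},\qquad\operatorname{Re}\zeta\ge R .$$
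For $R$ large, we have $|\zeta|/2\le|\omega|\le2|\zeta|$ and $\operatorname{Re}\omega\ge c|\zeta|^{1-\varepsilon}$. Hence $\kappa\ge c|\zeta|^{-\varepsilon}$ and $\eta\kappa^{-p}\le C|\zeta|^{-1/4}$. Lemma 5.1 thus applies on the whole half-plane.

Let $v(\zeta)$ be the image of $u_0(\omega)$ under the resulting Riesz projector of $\omega^{-1}A(\mu,\omega)$. Since $A(\mu,\cdot)$ is a holomorphic family of type (B) on $\operatorname{Re}\omega>0$, the vector $v$ is holomorphic in $\zeta$. Its $L^2$-norm is bounded by a power of $1/\kappa$.

The eigenvalue is bounded. Taking the real part of the eigenvalue equation, we therefore get
$$\operatorname{Re}(\omega^{-1})\big(\|\nabla v\|^2+\mu\|V^{1/2}v\|^2\big)+(\operatorname{Re}\omega)\|\Omega xv\|^2\le C\|v\|^2 .$$
Thus $v$ is holomorphic with values in $\mathcal X$, and $\|v(\zeta)\|_{\mathcal X}\le C|\zeta|^q$ for some $q\ge0$. For real $\zeta$, it is a ground state with $1/2\le\|v\|\le1$.

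**Step 2: Approximation at large real frequencies.** Fix $\vartheta<\pi/2$ and set $\tau:=\pi/(2\vartheta)>1$. Let $T$ be large, $\omega\in[T,4T]$ and $1\le k\le n$.

We apply Lemma 2.2 to the pencil $B_0-\lambda_0+gV_\omega$ at $g=\mu/\omega$. Its constants are uniform in $\omega$, because we can take $\alpha=2$ and $\beta=1$, and because $\|V_\omega^{1/2}\tilde u_0\|\le C$. By Lemma 5.2, the hypotheses hold with $b=Cb(T,k)$.

Undoing the dilation costs a factor $CT^{1/2}$. Hence there is a constant $C_2$ such that, whenever $C_2b(T,k)/T\le1/4$, the ground state with $\langle u_0(\omega),u\rangle=1$ satisfies
$$\Big\|u-\sum_{j<k}\mu^ju_j(\omega)\Big\|_{\mathcal X}\le CT^2\Big(\frac{C_2b(T,k)}T\Big)^k .$$

Next, let $j<k$ and consider $\omega^{-1/2}\Pi_n^\perp u_j(\omega)$ on the sector $|\arg(\omega-\frac12)|<\vartheta$. By Lemma 5.2, it is holomorphic and bounded by $(Cb(\frac12,k))^k$. By the definition of $\mathcal W_n$, it vanishes to order at least $n-k$ at $\omega=1$.

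Apply the Schwarz lemma in the variable $(z-1)/(z+1)$, where $z=(2\omega-1)^\tau$. For real $\omega\in[1,4T]$, this variable lies between $0$ and $\exp(-(8T)^{-\tau})$. Combining the two estimates, we obtain
$$\sup_{[T,4T]}d_n\le\epsilon(T,k,n):=CT^2\bigg[\Big(\frac{C_2b(T,k)}T\Big)^k+\big(Cb(\tfrac12,k)\big)^k\exp\Big(-\frac{n-k}{(8T)^\tau}\Big)\bigg].\tag{5.5}$$

**Step 3: Return to the physical frequency.** The function $F(\zeta):=\Pi_n^\perp v(\zeta)/(C\zeta^q)$ has norm at most $1$ on $\operatorname{Re}\zeta\ge R$. By (5.5), it has norm at most $\epsilon(T,k,n)$ on $[T,2T]$.

The harmonic measure of this segment in the slit half-plane is at least $c/T$ at every point of $[R+1,R+2]$. Indeed, after translation by $R$ and scaling by $T-R$, it is at least the harmonic measure of $[1,2]$ in the right half-plane. By Hopf's lemma, the latter is at least $cx$ at small $x>0$.

If $\epsilon(T,k,n)\le1$, the two-constants theorem therefore gives $d_n\le C\epsilon(T,k,n)^{c/T}$ on a fixed interval of frequencies. Lemma 2.3(2), applied to the family $A(\mu,\cdot)$, yields
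$$d_n(1)\le C\,\epsilon(T,k,n)^{c/T},\tag{5.6}$$
with $C$ and $c$ independent of $T$, $k$ and $n$.

**Step 4: Choice of $k$ and $T$.** First take $k=\lceil T\rceil$. By (5.1), $b(T,k)\le C$. The second term in (5.5) vanishes as $n\to\infty$, so
$$\limsup_{n\to\infty}d_n(1)\le C\big(CT^2(C/T)^T\big)^{c/T}\le CT^{-c}.$$
Letting $T\to\infty$ proves convergence.

Now let $V\le C(1+|x|)^{2m}$, and take $k=\lfloor c_1T^{(m+1)/(m-1)}\rfloor$ with $c_1$ small. By (5.4),
$$C_2b(T,k)/T\le1/4\qquad\text{and}\qquad b(\tfrac12,k)\le Ck^{m-1}$$
for large $T$. Both terms in the bracket of (5.5) are then at most $4^{-k}$, provided that $n\ge CT^\tau k\log k$. In that case, (5.6) gives
$$d_n(1)\le C\exp\big(-cT^{2/(m-1)}\big).$$
For any $\tau'>\tau$ and large $n$, the condition on $n$ holds if $T$ is defined by $n=T^{\tau'+(m+1)/(m-1)}$. Thus
$$d_n(1)\le C\exp\big(-cn^{2/((m-1)\tau'+m+1)}\big).$$
Since $\tau'$ can be taken arbitrarily close to $1$, the exponent can be taken arbitrarily close to $1/m$. ∎

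## 6. Conclusion and outlook

For semibounded pencils with a simple isolated ground state and RS vectors of all orders, we have determined the worst-case convergence rate of the Taylor-RBM, up to constants, from the growth of the energy coefficients. Carleman's condition separates the growth classes that guarantee convergence from those that do not.

The obstruction occurs in standard models. For polynomial oscillators with positive definite leading form and degree at least eight, the one-parameter method converges to a wrong energy outside a discrete set of couplings. The multivariate method avoids this failure. One auxiliary frequency gives convergence in every dimension for all potentials satisfying (5.1), with a basis whose size is quadratic in the order.

Several questions remain open. We do not know whether the exceptional couplings in Theorem 5.3 can occur, or whether the exponent $1/m$ in Theorem 5.4 is optimal. Enlarging the target cluster is another possible remedy, and the smallest sufficient cluster for a given degree is unknown to us. Finally, all results concern exact arithmetic, and the effect of rounding at high order requires a separate analysis.
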